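\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mm}{\textsc{maximin}}
\DeclareMathOperator{\IMSE}{IMSE}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Limsup}{Limsup}
\DeclareMathOperator{\Liminf}{Liminf}

\title{Efficiency of maximin designs for kernel interpolation\\ and sphere packing density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a computer experiment on a general domain, a \mm{} design is a standard choice, and it gives the right order of convergence for kernel interpolation. This leaves open how many runs such a design wastes. Here, we show that for smooth kernels its efficiency is a sphere packing density. We consider Mat\'ern kernels of high smoothness and Gaussian kernels at high resolution, on any Lipschitz domain. In dimensions $d=2,8,24$, the accuracy of a \mm{} design with $N$ points can asymptotically be reached with $\Delta_dN$ points and no fewer, where $\Delta_d$ is the density of the densest sphere packing. In dimension $8$, about three runs out of four are lost. In dimension $3$ the efficiency is at most $\pi\sqrt3/8$, and in no dimension $d\ge2$ is a periodic design fully efficient. Then, we determine exactly how much is recovered by moving the points of a \mm{} design by a given amount. Nothing is gained below an explicit, exponentially small threshold, whereas any fixed fraction of the spacing restores full efficiency.

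\vspace{0.2cm}\noindent{\bf Keywords:} computer experiments, kernel interpolation, Kriging, \mm{} designs, sphere packing.
\end{abstract}

\section{Introduction}

Consider a function on a compact set $E\subset\R^d$ whose values are produced, one run at a time, by a costly simulator. It is evaluated on a finite design $X\subset E$ and replaced by its kernel interpolant, that is, by the Kriging predictor. The accuracy at $x$ is measured by the power function $P_X(x)$. This is the worst error over the unit ball of the reproducing kernel Hilbert space, and its square is the Mean Squared Error (MSE) of Kriging. Two kinds of criteria are used to choose $X$:
\begin{itemize}
\item geometric criteria (Johnson et al., 1990), based on
$$h_X=\sup_{y\in E}\min_{x\in X}\|y-x\|,\qquad \delta_X=\min_{x\ne x'\in X}\|x-x'\| .$$
A design is \mm{} if it maximizes $\delta_X$ among designs of its size and, among the maximizers, has the fewest pairs at distance $\delta_X$;
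\item criteria which depend on the kernel (Sacks et al., 1989), namely the mean of $P_X^2$ over $E$ (IMSE) and its maximum (MMSE).
\end{itemize}
The first kind serves as a cheap substitute for the second. Since runs are the scarce resource, we measure the cost of this substitution in runs. The \emph{efficiency} of a design with $N$ points is $N^*/N$, where $N^*$ is the smallest size of a design whose IMSE is at least as small.

Two arguments support the \mm{} criterion. Johnson et al.\ (1990) showed that it leads to $D$-optimal designs in the limit of vanishing correlations. Auffray et al.\ (2010) proved that $h_X\le\delta_X$ for every \mm{} design on any domain. The bounds of Schaback (1995) then apply on regular domains, and for Mat\'ern kernels they give the optimal order in $N$. In the same spirit, the triangular grid has long been recommended in the plane (Mat\'ern, 1960; Yfantis et al., 1987), and lattice designs have been proposed in higher dimensions (He, 2017; Sakai and Goda, 2026). None of these works determines the efficiency.

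Here, we compute it for smooth kernels. The kernel is either a Mat\'ern kernel of smoothness $\nu$, or a Gaussian kernel whose range is of the order of $\sqrt\nu$ times the spacing of the design. We let $N\to\infty$ and then $\nu\to\infty$. Let $\Delta_d$ be the maximal density of a sphere packing in $\R^d$.
\begin{itemize}
\item For $d=2,8,24$, we obtain the exact asymptotic IMSE of \mm{} designs for every $\nu$ (Theorem \ref{exact}). Their efficiency tends to $\Delta_d$, which equals $0.907$, $0.254$ and $0.0019$ respectively. For $d=3$ it is at most $0.681$ in the limit (Theorem \ref{main}).
\item In every dimension, the efficiency of a lattice design tends to the packing density of the dual lattice. For $d\ge2$, no periodic design has limiting efficiency $1$ (Theorem \ref{main}).
\item For $d=2,8,24$, allow each point of a \mm{} design to move by $e^{-a\nu}\delta_X$. We give the best achievable efficiency for every $a>0$. It goes from $\Delta_d$ to $1$ as $a$ decreases to $0$ (Theorem \ref{frontier}).
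\end{itemize}

Several ingredients are known. The error of an infinite lattice was computed by Petersen and Middleton (1962). K\"unsch et al.\ (2005) showed that, among lattices, the dual of the densest packing lattice is best at high sampling rates. For band-limited functions, the density bound of Landau (1967) can be approached by sets which are not lattices (Cheung and Marks, 1990; Olevskii and Ulanovskii, 2008; Matei and Meyer, 2010). Section 2 adapts this idea to kernels; related general results on oversampling are due to Bartel et al.\ (2023) and Neumayer and Ullrich (2026). Section 3 rests on the solutions of the sphere packing problem and on the uniqueness argument of Cohn and Elkies (2003), of which B\"or\"oczky et al.\ (2024) gave a quantitative version. What is new, to our knowledge, is the error of actual \mm{} designs on a bounded domain, their efficiency against all competing designs, and the exact trade-off of Theorem \ref{frontier}.

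The paper proceeds as follows. Section 2 sets up the asymptotic framework and bounds the error of the best designs. Section 3 describes the local structure of \mm{} designs, and Section 4 derives their efficiency. Section 5 deals with perturbed designs. Numerical values and the limits of the results are given in Section 6.

\section{Error bounds for the best designs}

Throughout, $E$ is the closure of a bounded Lipschitz domain. We only use that it satisfies an interior cone condition and that $\partial E$ is negligible. We write $|\cdot|$ for the Lebesgue measure, $B(x,R)$ for closed balls, $B_R=B(0,R)$, and $e_\omega(x)=e^{2\pi i\omega\cdot x}$. The dual of a lattice $\Gamma$ is $\Gamma^*$.

\begin{definition}
Let $\varphi$ be a positive, radial, nonincreasing function on $\R^d\setminus\{0\}$ and let $Y\subset\R^d$. For finitely supported complex weights $(u_y)_{y\in Y}$, put $\hat u(\omega)=\sum_yu_ye_\omega(y)$. The power function is given by
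$$P_\varphi(x,Y)^2=\inf_u\int|e_\omega(x)-\hat u(\omega)|^2\varphi(\omega)\,d\omega .$$
\end{definition}

When $Y$ is finite and $\varphi$ is integrable, this is the usual power function of the kernel with spectral density $\varphi$. It increases with $\varphi$, decreases with $Y$, and is invariant under isometries. If $g$ is a Schwartz function vanishing on $Y$, with Fourier transform $\mathcal Fg$, then Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
|g(x)|^2\le P_\varphi(x,Y)^2\int|\mathcal Fg|^2/\varphi .
\end{equation}

It is convenient to dilate the domain so that $N$ points have unit density. Put $\rho_N=(N/|E|)^{1/d}$ and $E_N=\rho_NE$, so that $|E_N|=N$. Two families of kernels on $E$ are considered. We denote by $\varphi_N$ the spectral density after dilation, up to a constant factor.
\begin{itemize}
\item[(M)] The Mat\'ern kernel with spectral density $(\theta^2+\|\omega\|^2)^{-\nu-d/2}$, where $\theta>0$ is fixed. After multiplication by $\rho_N^{2\nu}$ we get $\varphi_N(\omega)=(\theta^2\rho_N^{-2}+\|\omega\|^2)^{-\nu-d/2}$, which increases to $\varphi(\omega)=\|\omega\|^{-2\nu-d}$.
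\item[(G)] The Gaussian kernel $e^{-\theta\|x-x'\|^2}$ with $\theta=\pi^2\rho_N^2/\nu$. We get $\varphi_N(\omega)=\varphi(\omega)=e^{-\nu\|\omega\|^2}$.
\end{itemize}
Write $\varphi(R)$ for the value at radius $R$, and $\sigma(R)=\int_{\|\omega\|>R}\varphi$. Let $\psi(R)=\log R$ in case (M) and $\psi(R)=R^2/2$ in case (G). For every $R>0$,
\begin{equation}\label{exponent}
\lim_{\nu\to\infty}\frac{\log\varphi(R)}{2\nu}=\lim_{\nu\to\infty}\frac{\log\sigma(R)}{2\nu}=-\psi(R).
\end{equation}
For a design $Y\subset E_N$, put
$$\IMSE_N(Y)=\frac1N\int_{E_N}P_{\varphi_N}(x,Y)^2dx,\qquad \MMSE_N(Y)=\sup_{x\in E_N}P_{\varphi_N}(x,Y)^2 .$$
The efficiency $\eff(Y)$ is not changed by the dilation. We write $\Limsup$ for $\limsup_{\nu\to\infty}\limsup_{N\to\infty}$, we define $\Liminf$ likewise, and we write $\Lim$ when the two agree. Finally, let $m=\lfloor\nu\rfloor+1$.

\begin{lemma}\label{cone}
Fix $\nu$. There are a constant $C_0$ and a finite function $\beta$, with $\beta(h)\to0$ as $h\to0$, such that the following holds for each $h>0$ and all large $N$. If $x\in E_N$ and every point of $E_N\cap B(x,C_0h)$ is within distance $h$ of a design $Y\subset E_N$, then $P_\varphi(x,Y)^2\le\beta(h)$.
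\end{lemma}

\begin{proof}
We use Theorem 3.14 of Wendland (2005). Under the cone condition, if a design has fill distance at most $h$ and $h/\rho_N$ is small, there are weights supported in $B(x,C_0h)$, with $\sum|u_y|\le C$, which reproduce at $x$ the polynomials of degree $<m$. Apply this to $Y$ completed by points outside $B(x,C_0h)$. The added points receive no weight. By Taylor's formula, we can take $\beta(h)=C'\int\min(1,h\|\omega\|)^{2m}\varphi(\omega)\,d\omega$.
\end{proof}

\begin{lemma}\label{usc}
Let $Z$ be a finite set on which no nonzero polynomial of degree $<m$ vanishes. If $x'\to x$ and the points of $Z'$ tend to those of $Z$, then $\limsup P_\varphi(x',Z')\le P_\varphi(x,Z)$.
\end{lemma}

\begin{proof}
In case (G), keep the weights and use dominated convergence. In case (M), weights have a finite error if and only if they reproduce at $x$ the polynomials of degree $<m$. These linear conditions have full rank, so a change of the weights which tends to $0$ preserves them for $(x',Z')$. The integrands are then dominated by $C\min(1,\|\omega\|)^{2m}\varphi(\omega)$.
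\end{proof}

A set is \emph{periodic} if it has the form $T=\{t_1,\dots,t_n\}+\Gamma$, where $\Gamma$ is a lattice. Such a set lies on no algebraic hypersurface. Lemma \ref{usc} and the compactness of $\R^d/\Gamma$ therefore show that
\begin{equation}\label{finite}
\sup_xP_\varphi(x,T)^2<b\quad\Longrightarrow\quad\sup_xP_\varphi\bigl(x,T\cap B(x,H)\bigr)^2\le b\ \text{ for some }H .
\end{equation}

\begin{lemma}\label{periodic}
Let $T=\{t_1,\dots,t_n\}+\Gamma$ and let $U_1,\dots,U_n$ be bounded measurable $\Gamma^*$-periodic functions. Then
$$P_\varphi(x,T)^2\le\int\Bigl|e_\omega(x)-\sum_jU_j(\omega)e_\omega(t_j)\Bigr|^2\varphi(\omega)\,d\omega .$$
In particular, if $W$ is the Voronoi cell of $\Gamma^*$ and $\ell\in\C^n$, then (with $0\cdot\infty=0$)
\begin{equation}\label{cells}
P_\varphi(x,T)^2\le\sum_{k\in\Gamma^*}\Bigl|e_k(x)-\sum_j\ell_je_k(t_j)\Bigr|^2\int_{k+W}\varphi .
\end{equation}
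\end{lemma}

\begin{proof}
Finitely supported weights correspond to the case where the $U_j$ are trigonometric polynomials. Fix such a choice $(U_j^0)$ with finite error, and assume that the integral in the statement is finite. Then $D_j=U_j-U_j^0$ satisfies $\sum_jD_j(\omega)e_\omega(t_j)\in L^2(\varphi)$. By dominated convergence, we may assume that the $D_j$ vanish near $\Gamma^*$.

Let $s(\omega)=\sum_i\sin^2(\pi\omega\cdot\gamma_i)$, where $(\gamma_i)$ is a basis of $\Gamma$. This trigonometric polynomial vanishes only on $\Gamma^*$, and the measure $s^{2m}\varphi\,d\omega$ is finite. So the bounded periodic function $D_j/s^m$ is a limit in $L^2(s^{2m}\varphi)$ of trigonometric polynomials $\tau_j$. The choices $U_j^0+s^m\tau_j$ prove the first claim. For the second, take $U_j(\xi+k)=\ell_je_\xi(x-t_j)$ for $\xi\in W$ and $k\in\Gamma^*$.
\end{proof}

\begin{lemma}\label{generic}
Let $T$ be a periodic set with more than $|B_R|$ points per unit volume. By moving its points arbitrarily little, one obtains a periodic set $T'$ such that $\sup_xP_\varphi(x,T')^2<C\sigma(R)$. Neither $T'$ nor $C$ depends on the kernel.
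\end{lemma}

\begin{proof}
Replace the period lattice by a large multiple $\Gamma$ of itself. Let $A$ be the set of $k\in\Gamma^*$ such that $k+W$ meets $B_R$. Its size is $(|B_R|+o(1))\operatorname{covol}(\Gamma)$, which is at most the number $n$ of points per period. The $e_k$ are linearly independent, so a maximal minor of $(e_k(t_j))_{j\le n,\,k\in A}$ is a nonzero analytic function of $(t_j)$. Move the $t_j$ so that it does not vanish. The equations $\sum_j\ell_je_k(t_j)=e_k(x)$, $k\in A$, then have a solution bounded uniformly in $x$, and (\ref{cells}) concludes.
\end{proof}

\begin{proposition}\label{best}
Let $R>0$.
\begin{enumerate}
\item[(i)] Every design $Y\subset E_N$ with at most $|B_R|N$ points satisfies $\IMSE_N(Y)\ge\int_{\|\omega\|>R}\varphi_N$.
\item[(ii)] Let $\alpha>|B_R|$. There is a constant $C$, independent of $\nu$, such that for each $\nu$ and all large $N$ some design with at most $\alpha N$ points satisfies $\MMSE_N\le C\sigma(R)$.
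\end{enumerate}
\end{proposition}

\begin{proof}
(i) We follow an argument that is classical for eigenvalue sums (Kr\"oger, 1992). Let $\Pi$ be the orthogonal projection of $L^2(E_N,dx/N)$ onto the span of the optimal weight functions $x\mapsto u_y(x)$, $y\in Y$. By Fubini's theorem,
$$\IMSE_N(Y)\ge\int\bigl(1-\|\Pi e_\omega\|^2\bigr)\varphi_N(\omega)\,d\omega .$$
We have $0\le\|\Pi e_\omega\|^2\le1$, and Plancherel's formula gives $\int\|\Pi e_\omega\|^2d\omega=\operatorname{rank}(\Pi)/N\le|B_R|$. Since $\varphi_N$ is radial and nonincreasing, under these constraints the integral is smallest when $\|\Pi e_\omega\|^2$ is replaced by the indicator of $B_R$.

(ii) Apply Lemma \ref{generic} to a lattice whose density lies strictly between $|B_R|$ and $\alpha$, and take $H$ from (\ref{finite}). The design $T'\cap E_N$ gives the required bound at every $x$ with $B(x,H)\subset E_N$. Choose $h$ with $\beta(h)\le\sigma(R)$. Add a maximal $h$-separated subset of the points of $E_N$ within distance $H+C_0h$ of $\partial E_N$. This costs $o(N)$ points because $|\partial E|=0$. Lemma \ref{cone} handles the remaining $x$.
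\end{proof}

Thus the efficiency can be read from the exponent of the error.

\begin{corollary}\label{read}
Let $Y_N\subset E_N$ be designs with $(1+o(1))N$ points, possibly depending on $\nu$.
\begin{enumerate}
\item[(a)] If $\Limsup\frac1{2\nu}\log\IMSE_N(Y_N)\le-\psi(R)$, then $\Liminf\eff(Y_N)\ge|B_R|$.
\item[(b)] If $\Liminf\frac1{2\nu}\log\IMSE_N(Y_N)\ge-\psi(R)$, then $\Limsup\eff(Y_N)\le|B_R|$. More precisely, let $\alpha>|B_R|$. For $\nu$ large and then $N$ large, some design with at most $\alpha N$ points has an $\MMSE_N$ smaller than $\IMSE_N(Y_N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use (\ref{exponent}) together with Proposition \ref{best}(i) at a radius slightly smaller than $R$, or Proposition \ref{best}(ii) at a radius slightly larger.
\end{proof}

\section{Local structure of \textsc{maximin} designs}

A sequence of designs $Y_N\subset E_N$ is \emph{quasi-uniform} if $Y_N$ has $(1+o(1))N$ points, $\liminf\delta_{Y_N}>0$, and the fill distances $h_{Y_N}$ in $E_N$ are bounded. For such a sequence and fixed $\nu$, Lemma \ref{cone} shows that $\MMSE_N(Y_N)$ is bounded.

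For $q>0$, let $\mathcal S_q$ be the space of $q$-separated subsets of $\R^d$, with the vague convergence of counting measures. It is compact and metrizable.

\begin{definition}
Let $\mathcal C\subset\mathcal S_q$ be compact. A quasi-uniform sequence is locally of type $\mathcal C$ if, for every neighbourhood $\mathcal U$ of $\mathcal C$, the set of $z\in E_N$ with $Y_N-z\notin\mathcal U$ has measure $o(N)$. If $\mathcal C$ consists of the congruent copies of a periodic set $T$, we say that the sequence is locally of type $T$.
\end{definition}

In the last case, call $z$ \emph{$(\varepsilon,H)$-good} if $B(z,H)\subset E_N$ and there is a congruent copy $T'$ of $T$ such that each point of $Y_N$ or $T'$ lying in $B(z,H)$ is within $\varepsilon$ of the other set. For fixed $\varepsilon$ and $H$, all points of $E_N$ outside a set of measure $o(N)$ are good. The copy $T'$ may depend on $z$.

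Define $\delta_d$ by $|B_{\delta_d/2}|=\Delta_d$. The largest separation of $(1+o(1))N$ points in $E_N$ tends to $\delta_d$. Indeed, periodic packings come arbitrarily close to the density $\Delta_d$, which gives the lower bound, and covering $E_N$ by large cubes gives the upper bound. By Proposition 2.1 of Auffray et al.\ (2010), a \mm{} design satisfies $h\le\delta$. Hence $N$-point \mm{} designs of $E_N$ form a quasi-uniform sequence, with $\delta_{Y_N}\to\delta_d$. No other property of them will be used.

For $d=2,8,24$, let $\Lambda_d$ be the triangular lattice, the lattice $\mathsf E_8$ and the Leech lattice, scaled to covolume $1$. Each is congruent to its dual and has minimal distance $\delta_d$, where $\delta_2^2=2/\sqrt3$, $\delta_8=\sqrt2$ and $\delta_{24}=2$. We use the following results, in which $\Vor(x)$ is the Voronoi cell of $x$.
\begin{itemize}
\item[(P1)] In a $\delta_2$-separated subset of the plane, $|\Vor(x)|\ge1$, with equality only for the regular hexagon of inradius $\delta_2/2$ centred at $x$ (Fejes T\'oth, 1972).
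\item[(P2)] For $d=8,24$, there is a radial Schwartz function $F$ with $F(0)=\mathcal FF(0)=1$, $\mathcal FF\ge0$, and $F(x)\le0$ for $\|x\|\ge\delta_d$. In that range, $F(x)=0$ only if $\|x\|^2\in2\Z$ (Viazovska, 2017; Cohn et al., 2017).
\item[(P3)] We have $\delta_3=2^{1/6}$. Each point $x$ of a maximal $\delta_3$-separated subset of $\R^3$ carries a bounded correction $\kappa(x)$, computed from the nearby points, whose sum over a ball of radius $n$ is at most $O(n^2)$. It satisfies $|\Vor(x)|+\kappa(x)\ge1$, and equality forces the neighbours of $x$ to form the kissing configuration of the face-centred cubic or hexagonal close packing (Hales, 2005, Section 1). A packing with such a configuration at every point is a stack of hexagonal layers (Hales, 2012, Section 1.3).
\end{itemize}

\begin{proposition}\label{crystal}
Let $Y_N$ be $N$-point \mm{} designs of $E_N$. For $d=2,8,24$, they are locally of type $\Lambda_d$. For $d=3$, they are locally of type $\mathcal C$, the family of $\delta_3$-separated sets contained in a system of equidistant parallel planes with spacing $\sqrt{2/3}\,\delta_3$.
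\end{proposition}

\begin{proof}
Let $z_N$ be uniform in $E_N$, and let $\Xi$ be a limit in law of $Y_N-z_N$ along a subsequence. By compactness, it is enough to prove that $\Xi$ belongs almost surely to the stated family.

The set $\Xi$ is $\delta_d$-separated. Since $|\partial E|=0$, a layer of fixed width around $\partial E_N$ has volume $o(N)$ and contains $o(N)$ design points. It follows that $\Xi$ is stationary and has intensity $1$. Exchanging the roles of two unit cubes by stationarity gives
\begin{equation}\label{transport}
\mathbb E\sum_{x\in\Xi\cap[0,1)^d}|\Vor(x)|=\mathbb E\sum_{x\in\Xi}|\Vor(x)\cap[0,1)^d|=\mathbb P(\Xi\ne\emptyset)\le1 .
\end{equation}

For $d=2$, (P1) and (\ref{transport}) show that $\Xi$ is nonempty and that all its cells are the regular hexagon. So $\Xi$ is congruent to $\Lambda_2$.

For $d=3$, the set $\Xi$ is almost surely maximal. Otherwise points could be inserted with positive intensity, and the density $\Delta_3$ would be exceeded. By (P3) and stationarity, the sum of $\kappa$ over $\Xi\cap[0,1)^3$ has nonpositive expectation. Then (\ref{transport}) forces equality in (P3) at every point, and $\Xi$ is a stack of hexagonal layers.

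For $d=8,24$, let $\zeta$ be the counting measure of $\Xi\cap B_n$ minus the Lebesgue measure on $B_n$. We have $\iint F(x-y)\,d\zeta\,d\zeta\ge0$ because $\mathcal FF\ge0$. Taking expectations,
$$|B_n|+\mathbb E\sum_{x\ne y\in\Xi\cap B_n}F(x-y)\ \ge\ \int_{B_n}\int_{B_n}F(x-y)\,dx\,dy=(1+o(1))|B_n| .$$
The terms of the sum are nonpositive, so its expectation is $o(|B_n|)$. By stationarity, almost surely $F(x-y)=0$ for all distinct $x,y\in\Xi$. All squared distances in $\Xi$ are thus even integers. For $x_0\in\Xi$, the set $\Xi-x_0$ therefore generates an even lattice $L$ of rank at most $d$.

The set $\overline\Xi=x_0+L$ (empty if $\Xi$ is) is stationary, is $\sqrt2$-separated and contains $\Xi$. Its density is at most $1$, since the Gram determinant of $L$ is a positive integer. As $\Xi$ has intensity $1$, almost surely $\Xi=\overline\Xi$ and $L$ is unimodular of rank $d$. The only even unimodular lattice of rank $d$ with minimal distance at least $\delta_d$ is $\Lambda_d$ (Conway and Sloane, 1999).
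\end{proof}

\section{Efficiency of \textsc{maximin} designs}

We first check that distant points cannot compensate for the local structure. We use the inequalities of Ingham type (Kahane, 1962). For $q>0$, there are a ball $B$ and constants $c,C>0$ such that, for all weights $u$ on a $q$-separated set and all unit cubes $Q$,
\begin{equation}\label{ingham}
c\sum|u_y|^2\le\int_B|\hat u|^2,\qquad \int_Q|\hat u|^2\le C\sum|u_y|^2 .
\end{equation}

Let $G\ne\{0\}$ be a discrete subgroup of $\R^d$, and let $V$ be its Voronoi cell, which is a slab if $G$ has rank one. Put $G^\perp=\{y: k\cdot y\in\Z\text{ for all }k\in G\}$. Given $t_1,\dots,t_n$, define
$$\Phi(x)=\int_V\ \min_{U\in\C^n}\ \sum_{k\in G}\Bigl|e_k(x)-\sum_jU_je_k(t_j)\Bigr|^2\varphi(\xi+k)\,d\xi .$$
The choice $U=(1,0,\dots,0)$ bounds the integrand by $4\sum_{k\ne0}\varphi(\xi+k)$. Hence $\Phi$ is finite, continuous and $G^\perp$-periodic.

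Let $\Pi(\xi)$ be the orthogonal projection of $\ell^2(G)$ onto the span of the $n$ vectors $(\varphi(\xi+k)^{1/2}e_k(t_j))_k$. The characters $e_k$ are orthonormal on $\R^d/G^\perp$, so the mean of $\Phi$ is
\begin{equation}\label{mean}
\overline\Phi=\int_V\sum_{k\in G}\varphi(\xi+k)\bigl(1-\Pi_{kk}(\xi)\bigr)\,d\xi .
\end{equation}
Since $0\le\Pi_{kk}\le1$ and $\sum_k\Pi_{kk}\le n$, we get
\begin{equation}\label{multiple}
\overline\Phi\ \ge\ \varphi(R)\,\bigl|\{\xi\in V:\ \text{at least $n+1$ points of $\xi+G$ lie in }B_R\}\bigr| .
\end{equation}

\begin{proposition}\label{lower}
Let $(Y_N)$ be locally of type $\mathcal C$, where every member of $\mathcal C$ is contained in a congruent copy of $\{t_1,\dots,t_n\}+G^\perp$. Then $\liminf_N\IMSE_N(Y_N)\ge\overline\Phi$ for every $\nu$.
\end{proposition}

\begin{proof}
We first prove that
\begin{equation}\label{lsc}
Z_N\to Z\subset\{t_1,\dots,t_n\}+G^\perp\ \text{ in }\mathcal S_q\quad\Longrightarrow\quad\liminf P_{\varphi_N}(x,Z_N)^2\ge\Phi(x).
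\end{equation}
Pass to a subsequence along which the errors converge to a finite limit, and take nearly optimal weights $u^N$. The $\varphi_N$ are uniformly bounded below on $B$, so the $u^N$ are bounded in $\ell^2$ by (\ref{ingham}). Along a further subsequence they converge, as tempered distributions, to weights $u\in\ell^2(Z)$. By (\ref{ingham}) again, $\hat u^N\to\hat u$ weakly in $L^2_{\rm loc}$.

Use weak lower semicontinuity on a fixed ball with a fixed density $\varphi_{N_0}\le\varphi_N$, and then monotone convergence. This shows that the limit of the errors is at least $\int|e_\omega(x)-\hat u(\omega)|^2\varphi$. Now $\hat u(\omega)=\sum_jU_j(\omega)e_\omega(t_j)$ with $G$-periodic functions $U_j$. Writing $\omega=\xi+k$ and minimizing for each $\xi$ gives (\ref{lsc}).

Fix $H$. For $z$ such that $B(z,H)\subset E_N$, let $F_N(z)$ be the mean of $P_{\varphi_N}(\cdot,Y_N)^2$ over $B(z,H)$. Since $\MMSE_N(Y_N)$ is bounded,
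$$\IMSE_N(Y_N)=\frac1N\int F_N(z)\,dz+o(1).$$
The mean of $\Phi$ over any ball of radius $H$ is within some $\varepsilon_H>0$ of $\overline\Phi$, where $\varepsilon_H\to0$ as $H\to\infty$. If $Y_N-z_N$ converges along a subsequence to a member of $\mathcal C$, then (\ref{lsc}) and Fatou's lemma give $\liminf F_N(z_N)\ge\overline\Phi-\varepsilon_H$. By compactness, there is a neighbourhood $\mathcal U$ of $\mathcal C$ such that $F_N(z)\ge\overline\Phi-2\varepsilon_H$ whenever $N$ is large and $Y_N-z\in\mathcal U$. Let $N\to\infty$ and then $H\to\infty$.
\end{proof}

\begin{theorem}\label{exact}
Let $(Y_N)$ be locally of type $\Lambda$, a lattice of covolume $1$, and let $V$ be the Voronoi cell of $\Lambda^*$. For every $\nu$,
$$\lim_{N\to\infty}\IMSE_N(Y_N)=\int_V\Bigl(S_1(\xi)-\frac{S_2(\xi)}{S_1(\xi)}\Bigr)d\xi,\qquad S_j(\xi)=\sum_{k\in\Lambda^*}\varphi(\xi+k)^j .$$
This limit lies between $\int_{\R^d\setminus V}\varphi$ and $2\int_{\R^d\setminus V}\varphi$. In particular, this holds for \mm{} designs in dimensions $2$, $8$ and $24$, with $\Lambda=\Lambda_d$.
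\end{theorem}

\begin{proof}
Take $G=\Lambda^*$, $n=1$ and $t_1=0$. Then $\Pi_{kk}=\varphi(\xi+k)/S_1$, so the right-hand side is $\overline\Phi$ by (\ref{mean}). Proposition \ref{lower} gives the lower bound.

The minimizing $U$ in the definition of $\Phi$ is a weighted mean of numbers of modulus $1$, so it is bounded. Lemma \ref{periodic} therefore gives $P_\varphi(x,\Lambda)^2\le\Phi(x)$. If $Z_N\to\Lambda$, then Lemma \ref{usc} and $\varphi_N\le\varphi$ give $\limsup P_{\varphi_N}(x,Z_N)^2\le\Phi(x)$. The averaging argument of the previous proof, with the inequalities reversed, yields the upper bound. Finally, for $\xi\in V$ we have $\varphi(\xi)^2\le S_2\le\varphi(\xi)S_1$, whence
$$S_1-\varphi(\xi)\le S_1-S_2/S_1\le2\bigl(S_1-\varphi(\xi)\bigr).\qedhere$$
\end{proof}

For the Mat\'ern kernel on the original domain, the IMSE of a \mm{} design is thus equivalent to $(|E|/N)^{2\nu/d}$ times the integral of Theorem \ref{exact}. We can now state the main result.

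\begin{theorem}\label{main}
The following holds for both families of kernels (M) and (G).
\begin{enumerate}
\item[(i)] For $d=2,8,24$, every sequence of $N$-point \mm{} designs satisfies $\Lim\eff(Y_N)=\Delta_d$.
\item[(ii)] For $d=3$, it satisfies $\Limsup\eff(Y_N)\le\pi\sqrt3/8$.
\item[(iii)] In any dimension, if $(Y_N)$ is locally of the type of a lattice $\Lambda$, then $\Lim\eff(Y_N)$ is the packing density of $\Lambda^*$.
\item[(iv)] If $d\ge2$ and $(Y_N)$ is locally of the type of a periodic set, then $\Limsup\eff(Y_N)<1$.
\end{enumerate}
All the upper bounds hold in the stronger form of Corollary \ref{read}(b). In particular, they remain true if efficiency is defined with the MMSE.
\end{theorem}

\begin{proof}
Let $r$ be half the minimal distance of $G$. For $n=1$ and $R>r$, the set in (\ref{multiple}) has positive measure, independent of $\nu$. By Proposition \ref{lower} and Corollary \ref{read}(b), $\Limsup\eff\le|B_r|$.

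For (iii), take $G=\Lambda^*$. By Theorem \ref{exact} the limiting IMSE is at most $2\sigma(r)$, so $\Liminf\eff\ge|B_r|$. As $\Lambda^*$ has covolume $1$, $|B_r|$ is its packing density. Claim (i) follows by Proposition \ref{crystal}. For (ii), take $G$ of rank one with $1/(2r)=\sqrt{2/3}\,2^{1/6}$, which gives $|B_r|=\pi\sqrt3/8$.

For (iv), write the periodic set as $\{t_1,\dots,t_n\}+\Gamma$, where $\Gamma$ has covolume $n$, and take $G=\Gamma^*$. Let $|B_{R_0}|=1$. The number of points of $\xi+G$ in $B_{R_0}$ has mean $n$ over $V$. Since $d\ge2$, some point of the sphere $\partial B_{R_0}$ lies on no other translate of this sphere by $G$, and the number jumps by one there. So it is not almost everywhere constant, and it is at least $n+1$ on a set of positive measure. This remains true for some $R<R_0$. Then (\ref{multiple}) gives $\Limsup\eff\le|B_R|<1$.
\end{proof}

By (iii) and the bound of Kabatiansky and Levenshtein (1978), the limiting efficiency of every lattice design is at most $2^{-(0.599+o(1))d}$.

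\section{Variants of the design}

The loss does not come from spreading the points out. It comes from the exact alignments which the optimum imposes. In every dimension, an arbitrarily small sacrifice in $\delta$ is enough to avoid almost all of it.

\begin{proposition}
Let $d\ge1$ and $0<\varepsilon<1$. There are designs $Y_N$ with $(1+o(1))N$ points, independent of the kernel, such that $\Liminf\eff(Y_N)\ge1-\varepsilon$ and such that, for large $N$, $\delta_{Y_N}$ is at least $1-\varepsilon$ times the \mm{} distance for the same size.
\end{proposition}

\begin{proof}
Take a periodic set of density $1$ with separation at least $(1-\varepsilon/2)\delta_d$. Apply Lemma \ref{generic} with $|B_R|=1-\varepsilon$ and a small enough displacement, and put $Y_N=T'\cap E_N$. This sequence is quasi-uniform by the cone condition, so the boundary layer contributes $o(1)$ to the IMSE. By (\ref{finite}), $\limsup_N\IMSE_N(Y_N)\le C\sigma(R)$, and Corollary \ref{read}(a) applies.
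\end{proof}

We now ask how far the points of a true \mm{} design have to move. Let $\eff_\eta(Y)$ be the largest efficiency of a design obtained by moving each point of $Y$, inside the domain, by at most $\eta\delta_Y$.

In the rest of this section, $d\in\{2,8,24\}$, $\Lambda=\Lambda_d$, and $Y_N$ is an $N$-point \mm{} design of $E_N$. Let $V$ be the Voronoi cell of $\Lambda^*$, with inradius $r$ and circumradius $\mu$. We remove part of its boundary, so that each $k\in\R^d$ has a unique representative $k'\in V$ modulo $\Lambda^*$. Note that $\|k'\|\le\|k\|$. For $R\le R'$, put
$$A=B_R\cup(V\cap B_{R'}),\qquad\text{so that}\qquad|A|=1+|B_R\setminus V|-|V\setminus B_{R'}| .$$
The lattice resolves the frequencies in $V$. The idea is to give up the corners $V\setminus B_{R'}$ in exchange for the lower frequencies in $B_R\setminus V$. The next two lemmas show that this exchange succeeds when $|A|<1$ and fails when $|A|>1$.

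\begin{lemma}\label{gain}
Assume that $|A|<1$ and $R<\sqrt2\,r$, and let $0<\varepsilon<R$. There are a periodic family $(v_\lambda)_{\lambda\in\Lambda}$ in $B_1$ and constants $C,\eta_0>0$, all independent of the kernel, such that for $0<\eta\le\eta_0$ the set $T_\eta=\{\lambda+\eta v_\lambda\}$ satisfies
$$\sup_xP_\varphi(x,T_\eta)^2<C\bigl(\sigma(R-\varepsilon)+\eta^{-2}\sigma(R'-\varepsilon)\bigr).$$
\end{lemma}

\begin{proof}
Take an integer $L\ge\mu/\varepsilon$ so large that $A_L=A\cap L^{-1}\Lambda^*$ has $D\le L^d$ elements. Let $\mathcal G=\Lambda/L\Lambda$. For $k\in A_L$, define $F_k:\mathcal G\to\C^{1+d}$ by
$$F_k(\lambda)=e_k(\lambda)\,(1,0)\ \text{ if }k=k',\qquad F_k(\lambda)=e_{k'}(\lambda)\,\bigl(0,2\pi i(k-k')\bigr)\ \text{ if }k\ne k' .$$

\emph{The $F_k$ are linearly independent.} Different representatives $k'$ give different characters of $\mathcal G$. So it suffices to show that the elements $k_i$ of $A_L$ with a given representative are affinely independent. If there are at least two, they all lie in $B_R$, at mutual distances at least $2r>\sqrt2R$. Their pairwise inner products are therefore negative. An affine relation would give a vector $z=\sum_{i\in I}c_ik_i=\sum_{j\in J}c_jk_j$, with $I,J$ disjoint and nonempty and with positive coefficients. Then $\|z\|^2<0$, which is absurd.

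\emph{Choice of $v$.} The span $\mathcal W$ of the $F_k$ has dimension $D$ and is invariant under the translations of $\mathcal G$. Hence all the diagonal blocks of the orthogonal projection of $\ell^2(\mathcal G;\C^{1+d})$ onto $\mathcal W$ have trace $D/L^d$. For $S\subset\mathcal G$, the compression of this projection to $S$ is a positive contraction, so its rank is at least its trace. Thus the restriction of $\mathcal W$ to $S$ has dimension at least $D\,\#S/L^d$.

Rado's theorem (Rado, 1942; see Mirsky, 1971) states that, from subspaces $(\mathcal L_\lambda)_{\lambda\in\mathcal G}$ of a finite-dimensional vector space, one can select one vector each so as to span a space of dimension
$$\min_{S\subset\mathcal G}\Bigl(\dim\sum_{\lambda\in S}\mathcal L_\lambda+\#(\mathcal G\setminus S)\Bigr).$$
Let $\mathcal L_\lambda$ consist of the functionals $F\mapsto z\cdot F(\lambda)$ on $\mathcal W$, with $z\in\C^{1+d}$. Since $D\le L^d$, the minimum is at least $D$. So some minor of order $D$ of the matrix $(z_\lambda\cdot F_k(\lambda))_{\lambda,k}$ is a nonzero polynomial in the $z_\lambda$. It is homogeneous in each $z_\lambda$, so it is nonzero at some point $z_\lambda=(1,v_\lambda)$ with real $v_\lambda\in B_1$.

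\emph{The weights.} Put $a_k=(e_k(\lambda+\eta v_\lambda))_{\lambda\in\mathcal G}$ for $k\in L^{-1}\Lambda^*$. Then
\begin{equation}\label{alias}
a_k(\lambda)-a_{k'}(\lambda)=a_{k'}(\lambda)\bigl(e_{k-k'}(\eta v_\lambda)-1\bigr).
\end{equation}
Consider the matrix whose columns, indexed by $k\in A_L$, are $a_k$ if $k=k'$ and $(a_k-a_{k'})/\eta$ otherwise. As $\eta\to0$, it tends to the matrix of rank $D$ found above. For small $\eta$, the system $\ell\cdot a_k=e_k(x)$, $k\in A_L$, therefore has a solution with $\|\ell\|_1\le C/\eta$, uniformly in $x$.

The residual $|e_k(x)-\ell\cdot a_k|$ vanishes on $A_L$ and is $O(1/\eta)$ for all $k$. If $\|k\|\le R'$, then $k'\in A_L$, and (\ref{alias}) shows that the residual is $O(1)$. Now apply (\ref{cells}), in which $W\subset B_\varepsilon$.
\end{proof}

\begin{lemma}\label{loss}
Assume that $|A|>1$. There is $c>0$, depending only on $d$, $R$ and $R'$, with the following property. Let $0<\eta\le1/10$, and let $Y_N'$ be obtained by moving each point of $Y_N$ by at most $\eta\delta_{Y_N}$. Then, for every $\nu$,
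$$\liminf_N\IMSE_N(Y_N')\ge c\min\bigl(\varphi(R),\ \eta^{-2}\varphi(R')\bigr).$$
\end{lemma}

\begin{proof}
We treat case (M) first. The constants $c,C$ depend only on $d$, $R$ and $R'$. Let $Q_1$ be a half-open fundamental parallelepiped of $\Lambda$. Fix a smooth $w_0$ with compact support in its interior, such that $0\le w_0\le1$ and
$$\int_{Q_1}(1-w_0^2)\le\frac{|A|-1}{2|A|}.$$
Let $L$ be a large integer, $Q=LQ_1$ and $w=w_0(\cdot/L)$. Let $H$ be a sufficiently large multiple of $L$, the factor depending only on $d$, and let $z$ be $(\eta,H)$-good for $Y_N$. Recall that $\delta_{Y_N}\le3$ for large $N$. After an isometry, $Q\subset B(z,H)$, and each of the $L^d$ points $\lambda\in\Lambda\cap Q$ is within $4\eta$ of a point $y_\lambda\in Y_N'$. The $y_\lambda$ include all the points of $Y_N'$ in the support of $w$.

\emph{Functions vanishing on the design.} Let $\mathcal N$ be the space of sums $g=\sum_{k\in A_L}c_ke_k$ which vanish at all the $y_\lambda$, with the norm $\|g\|^2=\sum|c_k|^2$. Here $A_L=A\cap L^{-1}\Lambda^*$ has $(|A|+o(1))L^d$ elements, and $\dim\mathcal N\ge\#A_L-L^d$.

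A frequency of $A_L\setminus B_R$ is congruent modulo $\Lambda^*$ to no other element of $A_L$. So, for $g\in\mathcal N$, Parseval's identity on $\Lambda/L\Lambda$ gives
\begin{equation}\label{high}
\sum_{\|k\|>R}|c_k|^2\le L^{-d}\sum_\lambda|g(\lambda)|^2\le16\eta^2L^{-d}\sum_\lambda\sup_{B(\lambda,1)}\|\nabla g\|^2\le C\eta^2\|g\|^2 .
\end{equation}
The last step uses the Sobolev inequality on the balls $B(\lambda,2)$, whose overlap is bounded, and the fact that $g$ is periodic with frequencies in $B_{R'}$.

\emph{Their norm.} We have $\mathcal F(wg)(\omega)=L^d\sum_kc_k\mathcal Fw_0(L(\omega-k))$, and $\sum_k|\mathcal Fw_0(L(\omega-k))|\le C$. By the Cauchy--Schwarz inequality,
$$\int\frac{|\mathcal F(wg)|^2}{\varphi_N}\le CL^d\sum_k|c_k|^2\int\frac{|\mathcal Fw_0(\zeta)|}{\varphi_N(\|k\|+\|\zeta\|/L)}\,d\zeta .$$
The functions $1/\varphi_N$ grow polynomially, uniformly in $N$. So, for $L$ and $N$ large, the last integral is at most $C/\varphi(R)$ if $\|k\|\le R$, and at most $C/\varphi(R')$ otherwise. With (\ref{high}),
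$$\int\frac{|\mathcal F(wg)|^2}{\varphi_N}\le\frac{CL^d}{b}\,\|g\|^2,\qquad b=\min\bigl(\varphi(R),\eta^{-2}\varphi(R')\bigr).$$

\emph{Conclusion.} Let $(g_i)$ be an orthonormal basis of $\mathcal N$. Apply (\ref{dual}) to $wg$ with $g=\sum_i\overline{g_i(x)}g_i$. This gives
$$P_{\varphi_N}(x,Y_N')^2\ge cb\,L^{-d}\,w(x)^2\sum_i|g_i(x)|^2 .$$
The function $\sum_i|g_i|^2$ has mean $\dim\mathcal N$ over $Q$ and is bounded by $\#A_L$. By the choice of $w_0$, the mean of $w^2\sum_i|g_i|^2$ over $Q$ is at least $(|A|-1)L^d/3$ for large $L$. The mean of $P_{\varphi_N}(\cdot,Y_N')^2$ over $B(z,H)$ is therefore at least $cb$. Integrating over the good points $z$ and using Proposition \ref{crystal} proves the lemma in case (M).

In case (G), the same proof gives the bound $cb$ for the density $\varphi^\tau=\varphi+\tau(1+\|\omega\|)^{-d-1}$, for any $\tau>0$. The designs $Y_N'$ are uniformly separated. By the first inequality of (\ref{ingham}), the optimal weights for $\varphi$ are bounded in $\ell^2$. By the second, $P_{\varphi^\tau}^2\le P_\varphi^2+C_\nu\tau$, uniformly in $x$ and $N$. Let $\tau\to0$.
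\end{proof}

Given $a>0$, define $R^+$ by $\psi(R^+)=\psi(R)+a$. Thus $R^+=e^aR$ in case (M), and $R^+=\sqrt{R^2+2a}$ in case (G).

\begin{theorem}\label{frontier}
Let $d\in\{2,8,24\}$ and $a>0$. The equation
$$|B_R\setminus V|=|V\setminus B_{R^+}|$$
has a unique solution $R=R_a$ in $[r,\infty)$, and every sequence of $N$-point \mm{} designs satisfies
$$\Lim\ \eff_{e^{-a\nu}}(Y_N)=|B_{R_a}| .$$
This limit equals $\Delta_d$ if and only if $a\ge\psi(\mu)-\psi(r)$, and it tends to $1$ as $a\to0$. In particular, $\Lim\eff_\eta(Y_N)=1$ for every fixed $\eta>0$.
\end{theorem}

\begin{proof}
Both sides of the equation are continuous on $[r,\infty)$. The left side increases strictly from $0$ to $\infty$, and the right side is nonincreasing. So $R_a$ exists and is unique, and $R_a=r$ if and only if $r^+\ge\mu$. For $(R,R')=(R_a,R_a^+)$ we have $|A|=1$, so $|B_{R_a}|\le1\le|B_{R_a^+}|$. It follows that $|B_{R_a}|\to1$ as $a\to0$. It also follows that $R_a/r\le\Delta_d^{-1/d}<1.3<\sqrt2$ in the three dimensions considered.

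Put $\eta=e^{-a\nu}$. For $R>R_a$ and $R'=R^+$, we have $|A|>1$. By (\ref{exponent}), both terms of the minimum in Lemma \ref{loss} have exponent $-\psi(R)$. Corollary \ref{read}(b) gives $\Limsup\eff_\eta(Y_N)\le|B_R|$, and we let $R$ decrease to $R_a$.

For the converse, if $R_a=r$ we leave the design unchanged and use Theorem \ref{main}. Otherwise, take $r<R<R_a$ and $R'=R^+$, so that $|A|<1$. For large $\nu$, Lemma \ref{gain} and (\ref{finite}) provide $H$ such that
$$\sup_xP_\varphi\bigl(x,T_{\eta/2}\cap B(x,H)\bigr)^2\le b,\qquad b=C\bigl(\sigma(R-\varepsilon)+\eta^{-2}\sigma(R^+-\varepsilon)\bigr).$$
Tile $\R^d$ by cubes of side $H'$. Call a cube good if it contains an $(\eta/2,dH'+2)$-good point. By Proposition \ref{crystal}, the good cubes cover $E_N$ up to a set of measure $o(N)$. Each of them comes with an isometry $\iota$ such that every design point in the cube is within $\eta/2$ of a point $\iota(\lambda)$, $\lambda\in\Lambda$. Move this design point to $\iota(\lambda+\eta v_\lambda/2)$. The displacement is at most $\eta$, which is allowed because $\delta_d>1$.

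The new design has an MSE of at most $b$ at the points of a good cube which are farther than $H+1$ from its boundary. The other points of $E_N$ form a fraction $O((H+1)/H')+o(1)$ of the volume. By Lemma \ref{cone}, their MSE is bounded independently of $N$ and $H'$. For $H'$ large, the upper limit of the IMSE is thus at most $2b$. Apply (\ref{exponent}) and Corollary \ref{read}(a), then let $\varepsilon\to0$ and $R\to R_a$.
\end{proof}

\section{Numerical illustrations}

Table \ref{values} lists the constants for the Mat\'ern kernel. The ratio of runs is the inverse of the limiting efficiency. By Proposition \ref{best} and Theorem \ref{exact}, for $d=2,8,24$ the IMSE of a \mm{} design exceeds that of the best design of the same size by a factor $\Delta_d^{-2\nu/d}e^{o(\nu)}$. The last column gives the threshold $(r/\mu)^\nu$ of Theorem \ref{frontier}. The ratio $r/\mu$ is the value of $\delta/(2h)$ for the lattice $\Lambda_d$, so the two geometric criteria together fix the size of the smallest useful perturbation.

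\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|}
\hline
$d$ & Limiting efficiency & Ratio of runs & Ratio of IMSE & Critical displacement\\
\hline
2 & $\pi/\sqrt{12}\approx0.907$ & $1.10$ & $1.10^\nu$ & $(3/4)^{\nu/2}$\\
3 & $\le\pi\sqrt3/8\approx0.680$ & $\ge1.47$ & $\ge1.29^\nu$ & not determined\\
8 & $\pi^4/384\approx0.254$ & $3.94$ & $1.41^\nu$ & $2^{-\nu/2}$\\
24 & $\pi^{12}/12!\approx0.00193$ & $518$ & $1.68^\nu$ & $2^{-\nu/2}$\\
\hline
\end{tabular}
\caption{\textsc{Maximin} designs compared with the best designs. Numbers are rounded, and the last two columns hold up to a factor $e^{o(\nu)}$.}
\label{values}
\end{table}

These figures are limits in which $N$ tends to infinity first and $\nu$ second. They do not say that \mm{} designs are poor for small $\nu$ or small $N$, and they do not cover a Gaussian kernel with fixed range. For instance, the aircraft engine example of Auffray et al.\ (2010) has $d=8$, but its $1{,}300$ runs are far from this regime. In the dimensions $d\ge4$ other than $8$ and $24$, the efficiency of exact \mm{} designs remains undetermined, because our proof needs the structure of the densest packings. Theorem \ref{main}(iv) shows that it is below $1$ whenever these designs are locally of the type of a periodic packing.

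\end{document}
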